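\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\Gap{\mathbf{Gap}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\rr{\mathbb{R}}
\def\D{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cC{\mathcal{C}}
\def\Var{\mathrm{Var}}
\def\Id{\mathrm{Id}}
\def\TV{\mathrm{TV}}
\def\law{\mathrm{law}}

\title{Small World MCMC with Tempering:\\ Exact Worst-Case Gap and Finite-Time Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the STEEP sampler of Guan and Stephens, a chain with target $\pi$ on $\rr^d$ takes its long-range proposals from the history of a chain with target $\pi_t\propto\pi^{1/t}$. For piecewise log-concave $\pi$, and with that history replaced by $\pi_t$ itself, they placed the spectral gap of the motion between modes between orders $t^{-2d}$ and $t^{-d}$. We find the exact worst case of this gap for every $d$ and $t$. It is an incomplete beta function, of order $(4t/(1+t)^2)^d$ up to a factor $\sqrt d$, multiplied by a ratio of mode weights that cannot be removed. We also find the exact worst case for the whole sampling chain, given the gap of the local moves. We then treat the algorithm as it is run, without the equilibrium assumption. Up to a prefactor governed by within-mode mixing and mode weights, the mixing time of the two-chain algorithm is at most the \emph{sum} of the two relaxation times, rather than their product, and a matching lower bound holds for two symmetric modes. The upper bound extends to any fixed number of chains with burn-in.
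\end{abstract}

\section{Introduction}

Tempering is a standard device for sampling multi-modal distributions, and its efficiency continues to be studied \cite{WSH,GLR,Zhou,Rudzis}. This paper concerns the STEEP sampler of Guan and Stephens \cite{GS}. A hot \emph{exploring} chain finds the modes, and a cold \emph{sampling} chain uses the past states of the hot chain as long-range proposals.

The case made in \cite{GS} is a trade-off. Heating widens the bottleneck of the exploring chain and narrows that of the sampling chain, and the smaller of the two gaps should set the speed. Two questions were left open. First, the gap of the sampling chain was located only between $c_2t^{-2d}$ and $c_3t^{-d}$, with unspecified constants \cite[Theorem 2.2]{GS}. Second, that theorem concerns an idealized chain, and the role of the smaller gap in the real algorithm was argued heuristically. Both questions matter. A gain of $t^d$ does not pay for a loss of $t^{-2d}$, and if the two relaxation times multiplied, it would only cancel a loss of $t^{-d}$.

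We answer both. Theorem \ref{thm:gap} gives the best possible lower bounds on the gap. Theorem \ref{thm:time} shows that the relaxation times add in the real algorithm.

\medskip
We begin with notation. The same letter denotes a probability measure and its density, $\mu(f)=\int f\,d\mu$, and the state space is $\{\pi>0\}\subset\rr^d$. For a density $p$ and $t\ge1$, $p_t$ is the density proportional to $p^{1/t}$. We write $\theta=1-1/t$.

\subsection{Spectral gap}
For a kernel $P$ reversible with respect to $\mu$, let
\[
\D_P(f)=\frac12\iint (f(x)-f(y))^2\mu(dx)P(x,dy),\qquad
\Gap(P)=\inf_f\frac{\D_P(f)}{\Var_\mu(f)}.
\]
Norms and inner products without a subscript are those of $L^2(\mu)$.

\subsection{Piecewise log-concave distributions}
Fix a partition of the state space into \emph{pieces} $A_1,\dots,A_m$, $m\ge2$. Write $\pi=\sum_iw_i\pi_{(i)}$, where $w_i=\pi(A_i)>0$ and $\pi_{(i)}=\pi(\cdot\mid A_i)$. We call $\pi$ \emph{piecewise log-concave} if each $\pi_{(i)}$, extended by zero, is log-concave. In \cite{GS} the functions $\log\pi_{(i)}$ are also required to be Lipschitz on $A_i$. We do not need this.

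\subsection{State decomposition theorem}
Let $P_{A_i}$ be $P$ with all moves out of $A_i$ rejected, and call $\lambda(P)=\min_i\Gap(P_{A_i})$ the \emph{local gap}. If $\Pi$ is conditional expectation given the piece, then
\begin{equation}\label{eq:local}
\D_P(f)\ge\lambda(P)\,\|f-\Pi f\|^2 .
\end{equation}
The \emph{component chain} has $P_c(i,j)=(2\mu(A_i))^{-1}\int_{A_i}P(x,A_j)\mu(dx)$ for $i\ne j$. Thus $\Gap(P_c)$ is the infimum of $\D_P(f)/(2\Var_\mu f)$ over functions constant on each piece. The state decomposition theorem \cite{MR,GK} gives
\begin{equation}\label{eq:sdt}
\Gap(P)\ge\tfrac12\,\lambda(P)\,\Gap(P_c).
\end{equation}

\subsection{Tempering and the Equi-Energy sampler}
STEEP is a form of interacting tempering, which is the Equi-Energy sampler \cite{KZW} without energy rings. Ergodicity and central limit theorems for such algorithms are proved in \cite{FMP,FMPV}. Pillai and Smith \cite{PS} obtain finite-sample bounds from curvature, and Schmidler and Woodard \cite{SW} give lower bounds. The closest result to Theorem \ref{thm:time} is that of Atchad\'e and Wang \cite[Theorem 3]{AW}, who bound the bias with two chains by $C/\sqrt n$, with $C$ unspecified. In their proof the relaxation time of the idealized chain multiplies the sampling error of the hot chain. We start from the same telescoping sum and remove that multiplication.

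Several ingredients of Theorem \ref{thm:gap} have a history. The gap of an independence sampler with proposal $q$ is the essential infimum of $q/\pi$ \cite{Liu,MT}; in the notation below this gives the bound $s\gamma t^{-d}$. Ratios of mode weights such as $\gamma$ appear in \cite{WSH}. The incomplete beta function is the swap rate of parallel tempering for systems of constant heat capacity \cite{PPC}. Temperature ratios $1+1/\sqrt d$ are familiar from annealing \cite{LV}. Recent decomposition bounds for log-concave mixtures \cite{Zhou,Qin} treat other samplers and, like \eqref{eq:sdt}, take the form of a product.

\medskip
Section \ref{sec:main} states the algorithm and the results. Section \ref{sec:erg} proves the finite-time bounds and Section \ref{sec:gap} the bounds on spectral gaps. Section \ref{sec:app} works out an example, and Section \ref{sec:disc} discusses what remains open.

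\section{Algorithms and Main Results}\label{sec:main}

\subsection{The STEEP algorithm}
Fix $s\in(0,1)$ and $1=t_0<\dots<t_H$. Let $E$ be a kernel reversible for $\pi_{t_H}$, for instance a Small-World kernel \cite{GK}. For $j<H$ let $T_j$ be a ``local'' kernel reversible for $\pi_{t_j}$.

\begin{algorithm}[STEEP]\label{alg}
At step $k=1,2,\dots$:
\begin{enumerate}
\item Draw $X^{(H)}_k$ from $E(X^{(H)}_{k-1},\cdot)$.
\item For $j=H-1,\dots,0$, update $x=X^{(j)}_{k-1}$ as follows. With probability $1-s$ use $T_j$. Otherwise draw $y$ from $\xi^{(j+1)}_k$ and move there with probability
\[
\alpha(x,y)=\min\{1,g(x)/g(y)\},\qquad g=\pi_{t_{j+1}}/\pi_{t_j}.
\]
\end{enumerate}
Here $\xi^{(j)}_k$ is the empirical measure of $X_i^{(j)}$, $\lfloor k/2\rfloor<i\le k$. For $j=H$ one may instead use all of $1\le i\le k$.
\end{algorithm}

For $H=1$ this includes Algorithm 2.2 of \cite{GS} unchanged. For $H\ge2$ it is their Algorithm 2.3 with a burn-in. The \emph{idealized} kernel at level $j<H$ is
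\[
S_j=(1-s)T_j+sK_j,
\]
where $K_j$ proposes from $\pi_{t_{j+1}}$ and accepts with probability $\alpha$. We put $S_H=E$.

\subsection{The gap of the sampling chain}
Write $S,T,K,t$ for $S_0,T_0,K_0,t_1$. The results apply to level $j$ on replacing $\pi$ by $\pi_{t_j}$ and $t$ by $t_{j+1}/t_j$. Define
\[
\gamma=\min_i\frac{\pi_t(A_i)}{\pi(A_i)},\qquad
B=B_d(t)=2\,\frac{\int_0^{1/(1+t)}u^{d-1}(1-u)^{d-1}du}{\int_0^1u^{d-1}(1-u)^{d-1}du}.
\]
Let $\Gamma$ have the Gamma$(d,1)$ law. Put $Z=t^{-d}e^{\theta\Gamma}$, so that $\E Z=1$, and $a(z)=\E\min(z,Z)$. For $\rho\ge0$ and $\sigma>0$ let
\begin{equation}\label{eq:G}
G(\rho,\sigma)=\sup\Big\{x<\rho+\sigma t^{-d}:\ \E\,\frac{\rho}{\rho+\sigma a(Z)-x}\le1\Big\}.
\end{equation}

\begin{theorem}\label{thm:gap}
Let $\pi$ be piecewise log-concave on $\rr^d$, and let $T$ be $\pi$-reversible with $\lambda(T)\ge\lambda\ge0$.
\begin{enumerate}
\item[(a)] $\Gap(S_c)\ge\frac12s\gamma B_d(t)$. If $T$ never moves between pieces, then also $\Gap(S_c)\le\frac12s\gamma$.
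\item[(b)] $\Gap(S)\ge G\big((1-s)\lambda,\,s\gamma\big)$.
\item[(c)] For every $d\ge1$, $t>1$, $s\in(0,1)$, $\lambda\in[0,1]$ and $\gamma\in(0,1]$, the lower bounds in (a) and (b) are the infima of the two gaps over all such pairs $(\pi,T)$. This remains true if $m=3$, $\pi>0$ on $\rr^d$, and each $\log\pi_{(i)}$ is Lipschitz on $A_i$.
\end{enumerate}
\end{theorem}

The next proposition shows how large these constants are.

\begin{proposition}\label{prop:size}
We have $B=\E a(Z)\ge t^{-d}$ and
\begin{equation}\label{eq:B}
\frac1{2\sqrt d}\Big(\frac{4t}{(1+t)^2}\Big)^d\le B\le\Big(\frac{4t}{(1+t)^2}\Big)^d,
\qquad B\ge1-\sqrt d\,\log t .
\end{equation}
Also $G(0,\sigma)=\sigma t^{-d}$, and for $\rho>0$,
\begin{equation}\label{eq:Gsize}
\max\Big\{\sigma t^{-d},\ \frac{\rho\sigma B}{\rho+\sigma},\
\sigma B-\frac{2\sigma^2}{\rho}\Big(\frac{27t}{(t+2)^3}\Big)^d\Big\}\le G(\rho,\sigma)\le\sigma B .
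\end{equation}
\end{proposition}

For fixed $t$, then, $B$ exceeds even $t^{-d}$ by a factor exponential in $d$. Moreover $27t/(t+2)^3<4t/(1+t)^2$. So if $s,t$ are fixed and $1/\lambda$ grows subexponentially in $d$, part (b) reads $\Gap(S)\ge(1-o(1))s\gamma B$. The factor $\lambda$ charged by \eqref{eq:sdt} disappears.

\begin{remark}[Size of the target]
Theorem 2.2 of \cite{GS} also asserts that $\Gap(S_c)$ does not depend on the steepness or separation of the modes. Our lower bound has this property when the $\pi_{(i)}$ are isometric copies of one density, since then $\pi_t(A_i)\propto w_i^{1/t}$ and $\gamma\ge m^{-\theta}$. In general the assertion needs the factor $\gamma$. If two modes have equal weight and one is the other contracted by a factor $\beta>1$, then $\gamma=2/(1+\beta^{d\theta})$. When local moves cannot cross, (a) shows that the gap tends to zero as $\beta\to\infty$.
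\end{remark}

\begin{remark}[Temperatures]
Consider isometric pieces of equal weight, so that $\gamma=1$ at every level. The worst case of $\min_{j<H}\Gap((S_j)_c)$ is exactly $\frac s2B_d(\max_jt_{j+1}/t_j)$, because the target of Section \ref{sec:app} attains the bound in (a) at all levels at once. As $B_d$ is strictly decreasing, the geometric ladder proposed in \cite{GS} is the unique maximin ladder for given $H$ and $t_H$. By \eqref{eq:B}, order $\sqrt d\log t_H$ levels are necessary and sufficient to keep this worst case of order $s$.
\end{remark}

\subsection{Removing the equilibrium assumption}
The second theorem does not need log-concavity. We assume that there are $\ell\in(0,s]$ and $W\ge1$ such that the following hold.
\begin{enumerate}
\item[A1] $\lambda(S_j)\ge\ell$ and $\pi_{t_j}(A_i)\ge\ell$ for all $0\le j\le H$ and all $i$.
\item[A2] For $j<H$, $T_j$ is a Metropolis--Hastings kernel, and there is $c_j>0$ with $\pi_{t_{j+1}}\{x:\pi_{t_j}(x)\ge c_j\}\ge\frac12$ such that the density $\pi_{t_j}$ and the proposal density of $T_j$ are at most $Wc_j$.
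\item[A3] The initial states are independent and have densities. That of $X_0^{(H)}$ is at most $W\pi_{t_H}$.
\end{enumerate}

\begin{theorem}\label{thm:time}
Assume A1--A3, and let $\delta=\min\{\ell,\Gap(S_0),\dots,\Gap(S_H)\}>0$. There is an absolute constant $C_*$ such that for $n\ge3$, with $L=H\log(nW)$, Algorithm \ref{alg} satisfies
\[
\|\law(X_n^{(0)})-\pi\|_\TV\le\varepsilon_n:=\frac{(C_*L^4\ell^{-7})^H}{\sqrt{\delta n}} .
\]
In addition, $\P(|\xi_n^{(0)}(f)-\pi(f)|>\varepsilon_n)\le n^{-12}$ for each measurable $f$ with values in $[0,1]$.
\end{theorem}

For piecewise log-concave $\pi$, Theorem \ref{thm:gap}(a) and \eqref{eq:sdt} give $\Gap(S_j)\ge\ell^3B_d(t_{j+1}/t_j)/4$. For fixed $H$, up to powers of $L/\ell$, the real algorithm therefore mixes within
\[
\frac1{\Gap(E)}+\sum_{j<H}\frac1{B_d(t_{j+1}/t_j)}
\]
steps. The constant $W$ enters only through its logarithm. A log-concave density satisfies $\int p\log(\|p\|_\infty/p)\le d$ \cite[Proposition I.2]{BM}, so by Markov's inequality one may take
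\begin{equation}\label{eq:cj}
c_j=e^{-2d\,t_{j+1}/t_j}\min_i\sup_{A_i}\pi_{t_j}.
\end{equation}

The time scale $1/\delta$ cannot be shortened, apart from the prefactor. This follows from \eqref{eq:sdt} and the next bound, a hitting-time argument of the kind used in \cite{SW}.

\begin{proposition}\label{prop:lower}
Let $H=1$ and $m=2$. Suppose that an isometry preserves $\pi$ and exchanges $A_1$ and $A_2$, and that $T$ never moves between pieces. Start the chains independently from $\pi(\cdot\mid A_1)$ and $\pi_t(\cdot\mid A_1)$. Then
\[
\|\law(X_n^{(0)})-\pi\|_\TV\ge\tfrac12-4n\min\{\Gap(S_c),\Gap(E_c)\}.
\]
\end{proposition}

\section{Ergodicity}\label{sec:erg}

This section proves Theorem \ref{thm:time}. After roughly $1/\delta$ steps, the empirical measure of the exploring chain has small \emph{relative} error down to mass $\delta$ (Lemma \ref{lem:explore}). The error of one step of the next chain is then proportional to an $L^1$ gradient (Lemma \ref{lem:kernel}). Local mixing makes these gradients so small that their sum over a whole relaxation time is polylogarithmic (Lemmas \ref{lem:grad} and \ref{lem:occ}). Theorem \ref{thm:step} uses this to pass from one level to the next.

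Fix $n$. The letter $C$ denotes absolute constants that do not depend on $C_*$. We may assume $\varepsilon_n<1$. Then, with $C_*$ large, $n\ge1/\delta\ge1/\ell\ge m$, and $\delta n$ exceeds any given absolute multiple of $L$.

Call a random probability measure $\xi$ \emph{$(\eta,p)$-accurate for $q$} if, for each measurable $\varphi$ with values in $[0,1]$,
\[
\P\big(|\xi(\varphi)-q(\varphi)|>\eta\,(q(\varphi)+\delta)\big)\le p .
\]
The first lemma applies the spectral method for concentration (see \cite{Lezaud}) with only a local gap.

\begin{lemma}\label{lem:exp}
Let $(Y_i)$ be a stationary chain with $\mu$-reversible kernel $P$. Let $\Pi$ be conditional expectation on a partition whose cells have mass at least $v$. Suppose $\D_P(h)\ge\lambda\|h-\Pi h\|^2$ for all $h$, with $0<\lambda\le1$. If $0\le\varphi\le1$, $\psi=\varphi-\Pi\varphi$ and $|u|\le\lambda/2$, then
\[
\E\exp\Big(u\sum_{i=1}^k\psi(Y_i)\Big)\le\exp\Big(1+\frac{2ku^2\mu(\varphi)}{\lambda v}\Big).
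\]
\end{lemma}

\begin{proof}
We have $\Pi(\psi^2)\le\Pi\varphi\le\omega^2:=\mu(\varphi)/v$. Write $h=\Pi h+r$. Since $\Pi\psi=0$,
\[
u\mu(\psi h^2)\le2|u|\omega\|h\|\|r\|+|u|\|r\|^2\le\lambda\|r\|^2+2u^2\omega^2\|h\|^2/\lambda .
\]
With $V=u\psi-2u^2\omega^2/\lambda$, this gives $\langle h,Ph\rangle\le\mu((1-V)h^2)\le\mu(e^{-V}h^2)$. The self-adjoint operator $\tilde P=e^{V/2}Pe^{V/2}$ preserves positivity, so $|\langle f,\tilde Pf\rangle|\le\langle|f|,\tilde P|f|\rangle\le\|f\|^2$. Hence
\[
\E e^{\sum_{i=1}^kV(Y_i)}=\langle e^{V/2},\tilde P^{k-1}e^{V/2}\rangle\le\mu(e^V)\le e.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:explore}
For $n/2^H\le k\le n$, the measure $\xi_k^{(H)}$ is $(\eta_H,e^{-20L})$-accurate for $\pi_{t_H}$, where $\eta_H=C\ell^{-1}(2^HL/(\delta n))^{1/2}$ and $C\ge1$.
\end{lemma}

\begin{proof}
Write $\xi,q,\eta$ for $\xi_k^{(H)},\pi_{t_H},\eta_H$, and note that $\eta\le1$. The measure $\xi$ averages $k'\ge k/2$ consecutive states, the first of which has law at most $Wq$. Put $y=\eta^2\ell^2\delta k'/32$.

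Apply Lemma \ref{lem:exp} to $\varphi$ with $\lambda=v=\ell$ and $u=\pm\eta\ell^2/4$. Apply it also to each $1_{A_i}$ with the trivial partition, $\lambda=\delta$, $v=1$ and $u=\pm\eta\delta/8$. By Markov's inequality, outside an event of probability $2(m+1)We^{1-y}\le e^{-20L}$,
\[
|\xi(\varphi-\Pi\varphi)|\le\frac{\eta q(\varphi)}2+\frac{\eta\delta}8,\qquad
|\xi(A_i)-q(A_i)|\le\frac{\eta q(A_i)}4+\frac{\eta\ell^2}4\le\frac{\eta q(A_i)}2 .
\]
The second bound gives $|\xi(\Pi\varphi)-q(\varphi)|\le\eta q(\varphi)/2$. Add this to the first.
\end{proof}

Now fix a level $j<H$. Until the end of the proof of Theorem \ref{thm:step}, write $\pi,q,S,T,K,X_k,\xi_k$ for $\pi_{t_j},\pi_{t_{j+1}},S_j,T_j,K_j,X_k^{(j)},\xi_k^{(j+1)}$, and let $\theta=1-t_j/t_{j+1}$. Off the diagonal,
\begin{equation}\label{eq:K}
K(x,dy)=\min\{g(x),g(y)\}\,\pi(dy).
\end{equation}
Thus $\langle f,Kf\rangle\ge\int_0^\infty\pi(f1_{g>u})^2du\ge0$, and the spectrum of $S$ lies in $[-(1-s),1]$. For bounded $F$, bounded $\varphi\ge0$ and an integer $c\ge1$, define
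\[
\nabla F(x)=\int|F(y)-F(x)|\,S(x,dy),\qquad[\varphi]_c=\|\varphi\|_\infty+c\,\pi(\varphi).
\]
The next two lemmas concern the idealized chain.

\begin{lemma}\label{lem:ideal}
After a null set is deleted from the state space, there is an integer $b$ with $L\le\delta b\le CL$ and $\sup_x\|S^b(x,\cdot)-\pi\|_\TV\le n^{-2}$. Moreover, for bounded $\varphi\ge0$ and $c\ge1$,
\[
\Big\|\sum_{i=0}^cS^i\varphi\Big\|_\infty\le\frac{CL}\ell\,[\varphi]_c .
\]
\end{lemma}

\begin{proof}
Let $r(x)=S(x,\{x\}^c)$. If $A\subset A_i\cap\{r\le\ell'\}$, then \eqref{eq:local} gives
\[
\ell\,\pi(A)\big(1-\pi(A)/\pi(A_i)\big)\le\D_S(1_A)\le\ell'\pi(A).
\]
As $\pi$ has no atoms, $r\ge\ell$ almost everywhere. Delete the set $\{r<\ell\}$. The idealized chain cannot enter it. The real chains almost surely avoid it too, since all their states have absolutely continuous laws.

Let $\cC=\{\pi\ge c_j\}$. From $x\notin\cC$ every long-range proposal in $\cC$ is accepted, so $S(x,\cC)\ge s/2$. For $x\in\cC$, the off-diagonal part of $S(x,\cdot)$ is at most $W\pi$. For $T$ this follows from the Metropolis--Hastings formula and A2. For $K$ it follows from \eqref{eq:K} and $g(x)\le(\|\pi\|_\infty/c_j)^\theta\le W$.

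Let $\nu$ be the time at which the idealized chain first makes a move from a point of $\cC$. It is dominated by a sum of two geometric variables with parameters $s/2$ and $\ell$. So $\E\nu\le3/\ell$ and $\P(\nu>b/2)\le2(1-\ell/2)^{\lfloor b/4\rfloor}$. Given $\nu$, the state at time $\nu$ has law at most $(W/\ell)\pi$. After $k$ further steps its distance from $\pi$ is at most $(W/\ell)^{1/2}(1-\delta)^k$. This proves the first claim.

For the second, let $\|\varphi\|_\infty=1$. Times before $\nu$ contribute at most $3/\ell$. From time $\nu$ on, use Jensen's inequality and Lemma \ref{lem:exp} with $u=\ell/2$. The expected sum of $\varphi-\Pi\varphi$ over $c+1$ steps is at most
\[
(2/\ell)\{\log(W/\ell)+1+(c+1)\pi(\varphi)/2\}.
\]
Finally, $\Pi\varphi\le\pi(\varphi)/\ell$.
\end{proof}

The following estimate is the reason that no power of $1/\delta$ is lost. It adapts the truncation method for elliptic equations with integrable data \cite{Stampacchia}. Electrical flows on expanders satisfy a related bound \cite{KM}.

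\begin{lemma}\label{lem:grad}
For bounded $F$, $\ \pi(\nabla F)\le CL\ell^{-2}\,\pi(|F-SF|)+n^{-2}\|F\|_\infty$.
\end{lemma}

\begin{proof}
Let $\kappa=\pi(|F-SF|)$, $Q(dx,dy)=\pi(dx)S(x,dy)$ and $\Delta F=F(y)-F(x)$. Fix $h>0$ and a median $z_i$ of $F$ under $\pi(\cdot\mid A_i)$. Let $U$ be $F-z_i$ truncated to $[-2h,2h]$. Truncation is monotone and $1$-Lipschitz, so
\[
\iint(\Delta U)^2dQ\le\iint\Delta U\,\Delta F\,dQ=2\langle U,F-SF\rangle\le4h\kappa .
\]
On $A_i$ the function $U$ has median zero, so its second moment there is at most twice its variance. By \eqref{eq:local},
\[
\pi(A_i\cap\{|F-z_i|\ge h\})\le4\kappa/(\ell h).
\]
If $|F(x)-z_i|<h$ and $|\Delta F|\ge h$, then $|\Delta U|\ge h$. Such pairs have $Q$-measure at most $4\kappa/h$. Summing over the $m\le1/\ell$ pieces gives $Q(|\Delta F|\ge h)\le8\kappa/(\ell^2h)$. Integrate this from $h=n^{-2}\|F\|_\infty$ to $2\|F\|_\infty$, and use the bound $1$ for smaller $h$.
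\end{proof}

Let $\varphi\ge0$ and $c\le n$. If $F$ is either $\sum_{i=0}^{c-1}S^i\varphi$ or $\sum_{i=0}^{c-1}(1-i/c)S^i\varphi$, then $F-SF$ equals $\varphi-S^c\varphi$ or $\varphi-c^{-1}\sum_{i=1}^cS^i\varphi$, respectively. In both cases $\pi(|F-SF|)\le2\pi(\varphi)$. By the last two lemmas we can fix $J=CL\ell^{-2}$ with $J\ge\delta b$ such that
\begin{equation}\label{eq:J}
\|F\|_\infty\le\Big\|\sum_{i=0}^cS^i\varphi\Big\|_\infty\le J[\varphi]_c,\qquad[\nabla F]_c\le J[\varphi]_c .
\end{equation}

We turn to the real chain. Let $\cG$ be generated by the entire paths of the hotter chains. Given $\cG$, the process $(X_k)$ is a Markov chain. Its kernel $P_k$ at step $k$ is $S$ with the proposal $q$ replaced by $\xi_k$. In the next three statements we assume
\begin{equation}\label{eq:hyp}
\xi_k\text{ is $(\eta,p)$-accurate for $q$ whenever }n_0<k\le n,\qquad n^{-1}\le\eta\le(2J)^{-1}.
\end{equation}

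\begin{lemma}\label{lem:kernel}
Fix a bounded $F\ge0$ and $n_0<k\le n$. Outside an event in $\cG$ of probability at most $Cn^4p$, for all $x$,
\begin{align*}
|(P_k-S)F(x)|&\le\eta\nabla F(x)+C\eta\delta\|F\|_\infty,\\
\int|F(y)-F(x)|P_k(x,dy)&\le2\nabla F(x)+C\delta\|F\|_\infty .
\end{align*}
\end{lemma}

\begin{proof}
Let $\|F\|_\infty=1$. For $u\in[0,\infty]$ and $z\in[0,1]$, put
\[
\varphi^\pm_{u,z}(y)=\min\{1,u/g(y)\}\,(F(y)-z)_\pm .
\]
These functions are monotone in each parameter. For $0\le i\le n^2$, take $z_i=i/n^2$ and $u_i$ with $q(\min\{1,u_i/g\})=i/n^2$, where $u_{n^2}=\infty$. Each $\varphi^\pm_{u,z}$ lies between two grid functions whose $q$-integrals differ by at most $2n^{-2}\le2\eta\delta$. A union bound over the grid gives
\[
|(\xi_k-q)(\varphi^\pm_{u,z})|\le\eta\,q(\varphi^\pm_{u,z})+C\eta\delta\quad\text{for all }u,z.
\]
At $u=g(x)$ and $z=F(x)$ we have $(P_k-S)F(x)=s(\xi_k-q)(\varphi^+-\varphi^-)$ and $sq(\varphi^++\varphi^-)\le\nabla F(x)$. The integral in the second claim equals $\nabla F(x)+s(\xi_k-q)(\varphi^++\varphi^-)$. Both claims follow.
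\end{proof}

\begin{lemma}\label{lem:occ}
Fix a bounded $\varphi\ge0$ and $1\le c\le b$. Outside an event in $\cG$ of probability at most $n^6p$, for all $x$ and all $n_0\le k\le k'\le\min(k+c,n)$,
\[
\E\Big[\sum_{i=k}^{k'-1}\varphi(X_i)\,\Big|\,\cG,\,X_k=x\Big]\le CJ[\varphi]_c .
\]
\end{lemma}

\begin{proof}
Define deterministic functions
\[
\varphi_0=\varphi,\qquad F_r=\sum_{i=0}^{c-1}(1-i/c)S^i\varphi_r,\qquad\varphi_{r+1}=\nabla F_r .
\]
By \eqref{eq:J}, $[\varphi_r]_c\le J^r[\varphi]_c$. Apply Lemma \ref{lem:kernel} at all times in $(n_0,n]$ to all $F_r$ with $r<r_*=\lceil\log_2n\rceil$. Outside an event of probability $n^6p$, the formula for $F_r-SF_r$ and \eqref{eq:J} give
\[
\varphi_r\le F_r-P_{i+1}F_r+\eta\varphi_{r+1}+(C\eta\delta+1/c)J[\varphi_r]_c,\qquad n_0\le i<n.
\]
Let $O_r$ be the expectation in the statement with $\varphi_r$ in place of $\varphi$. The first two terms on the right telescope to at most $\|F_r\|_\infty$, and $\eta\delta c\le\eta J\le\frac12$. Hence
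\[
O_r\le CJ^{r+1}[\varphi]_c+\eta O_{r+1}.
\]
Iterate, using $\eta J\le\frac12$. The remainder is $\eta^{r_*}O_{r_*}\le c\,2^{-r_*}[\varphi]_c\le[\varphi]_c$.
\end{proof}

\begin{theorem}\label{thm:step}
Assume \eqref{eq:hyp}, and let $\eta'=CL^3\ell^{-6}\eta$ with $C$ large enough.
\begin{enumerate}
\item[(i)] If $n-n_0\ge b$, then $\|\law(X_n)-\pi\|_\TV\le\eta'+n^7p$.
\item[(ii)] If $k\le n$, $\lfloor k/2\rfloor\ge n_0$ and $\delta k\ge\eta^{-2}$, then $\xi_k^{(j)}$ is $(\eta',\,n^7p+e^{-20L})$-accurate for $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we work outside the exceptional events of Lemmas \ref{lem:kernel} and \ref{lem:occ} for the functions used. Their total probability is at most $n^7p$.

(i) Let $0\le f\le1$ and $F_i=S^if$. Telescoping gives
\[
\E[f(X_n)-F_b(X_{n-b})\mid\cG]=\sum_{i=0}^{b-1}\E[(P_{n-i}-S)F_i(X_{n-i-1})\mid\cG].
\]
By Lemmas \ref{lem:ideal} and \ref{lem:kernel},
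\begin{equation}\label{eq:tele}
|\E[f(X_n)\mid\cG]-\pi(f)|\le n^{-2}+C\eta L+\eta\sum_{i=0}^{b-1}\E[\nabla F_i(X_{n-i-1})\mid\cG].
\end{equation}
The term $i=0$ of the sum is at most $1$. Split the others into blocks $c\le i<2c$, with $c<b$ a power of two. For such a block let
\[
\varphi=\max_{c\le i<2c}\nabla F_i\le\nabla F_c+\sum_{i=c}^{2c-1}\nabla(F_i-F_{i+1}).
\]
Since the spectrum of $S$ lies in $[-(1-s),1]$, we have $\|(\Id-S)^rS^if\|\le C(si)^{-r}$ for $r=1,2$. Lemma \ref{lem:grad} therefore gives $\pi(\varphi)\le CJ/(\ell^2c)$. As $\varphi\le1$, we get $[\varphi]_c\le CJ\ell^{-2}$. By Lemma \ref{lem:occ} the block contributes at most $CJ^2\ell^{-2}$. There are at most $CL$ blocks, so \eqref{eq:tele} is at most $\eta'$.

(ii) Let $0\le\varphi\le1$, $F=\sum_{i=0}^{b-1}S^i\varphi$ and $\Lambda=J(1+b\pi(\varphi))$. By \eqref{eq:J}, both $\|F\|_\infty$ and $[\nabla F]_b$ are at most $\Lambda$. With all sums over $k_0=\lfloor k/2\rfloor\le i<k$,
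\begin{equation}\label{eq:mart}
\sum(\varphi-S^b\varphi)(X_i)=F(X_{k_0})-F(X_k)+M+\sum(P_{i+1}-S)F(X_i).
\end{equation}
Here $M=\sum\{F(X_{i+1})-P_{i+1}F(X_i)\}$ is, given $\cG$, a sum of martingale differences bounded by $\Lambda$.

Let $N=\sum\nabla F(X_i)$. Note that $k\ge b$. By Lemma \ref{lem:occ}, from any time and state the remaining part of $N$ has conditional mean at most $N_0=CJ\Lambda k/b$, and each term is at most $N_0$. Restart the sum whenever it exceeds $2N_0$. Markov's inequality and the strong Markov property give $\P(N>3rN_0\mid\cG)\le2^{-r}$ for integers $r\ge1$. Since $L/b\le\delta$, it follows that $N\le CJ\Lambda\delta k$ outside an event of probability $e^{-21L}$.

When this bound holds, Lemma \ref{lem:kernel} bounds the last sum in \eqref{eq:mart} by $C\eta J\Lambda\delta k$, and the predictable quadratic variation $\langle M\rangle$ by $CJ\Lambda^2\delta k$. Freedman's inequality \cite{Freedman} states that
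\[
\P(|M|\ge x,\ \langle M\rangle\le v)\le2\exp\{-x^2/(2v+2\Lambda x)\}.
\]
So $|M|\le C\Lambda(\sqrt{LJ\delta k}+L)$ outside a further event of probability $e^{-21L}$.

Shifting the range of summation by one changes $\sum\varphi(X_i)$ by at most $1$. Divide \eqref{eq:mart} by $k-k_0$ and use $\delta k\ge\eta^{-2}$ to obtain
\[
|\xi_k^{(j)}(\varphi)-\pi(\varphi)|\le n^{-2}+C\eta J\Lambda\delta\le C\eta J^2L\,(\pi(\varphi)+\delta).\qedhere
\]
\end{proof}

\subsection{Convergence rate}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Put $n_j=\lfloor n/2^j\rfloor$, $p_j=n^{8(H-j)}e^{-20L}$ and $\eta_j=(CL^3\ell^{-6})^{H-j}\eta_H$, with $C$ as in Theorem \ref{thm:step} and so large that $CL^3\ell^{-6}\ge2J$. For large $C_*$ we have $\eta_0\le\varepsilon_n/2<1$. Hence $n^{-1}\le\eta_j\le(2J)^{-1}$ for $j\ge1$. Also $\delta k\ge\eta_H^{-2}$ for $k>n_H$.

By Lemma \ref{lem:explore} and downward induction with Theorem \ref{thm:step}(ii), $\xi_k^{(j)}$ is $(\eta_j,p_j)$-accurate for $\pi_{t_j}$ whenever $j\ge1$ and $n_j<k\le n$. Now apply both parts of Theorem \ref{thm:step} at level $0$, with $k=n$ in part (ii). Since $p_0\le e^{-12L}\le n^{-12}\le\varepsilon_n/2$, both claims follow.
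\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For two pieces of equal mass, $\Gap(P_c)$ is the probability of leaving $A_1$ in one step from the stationary law conditioned on $A_1$. The sampling chain can be in $A_2$ at time $n$ only if the exploring chain has visited $A_2$ and some long-range proposal has been accepted.

The law of the exploring path is at most twice the stationary one. So the first event has probability at most $n\Gap(E_c)$.

Until its first long-range acceptance, the sampling chain agrees with a chain with kernel $(1-s)T+s\,\Id$. That chain is independent of the exploring chain and has law $\pi_{(1)}$ at all times. So the second event has probability at most
\[
2ns\iint\alpha(x,y)\pi_{(1)}(dx)\pi_t(dy)=4n\,\Gap(S_c),
\]
because by symmetry half of the integral comes from $y\in A_2$. Finally, $\pi(A_2)=\frac12$.
\end{proof}

\section{Spectral Gaps}\label{sec:gap}

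We compare Dirichlet forms directly, which avoids the square lost in Cheeger's inequality. In this section $g=\pi_t/\pi$, and primes on random variables denote independent copies. By \eqref{eq:K}, for $X\sim\pi$,
\begin{equation}\label{eq:DK}
\D_K(f)=\tfrac12\E\big[(f(X)-f(X'))^2\min\{g(X),g(X')\}\big].
\end{equation}

\subsection{A log-concave density and its powers}
We need the fact that tempering distorts no log-concave density more than it distorts $e^{-|x|}$. Fradelizi, Madiman and Wang \cite{FMW} proved the corresponding comparison for exponential moments of $-\log p(X)$. The version below serves only as a tool, and we prove it for completeness.

\begin{lemma}\label{lem:cx}
Let $X$ have a log-concave density $p$ on $\rr^d$. Then $X$ and $Z$ can be coupled so that $\E[Z\mid X]=p_t(X)/p(X)$.
\end{lemma}

\begin{proof}
Let $V=p_t(X)/p(X)$. By Strassen's theorem \cite{Strassen}, a coupling with $\E[Z\mid V]=V$ exists if $\E\Psi(V)\le\E\Psi(Z)$ for all convex $\Psi$. We can then draw $Z$ from $X$ through $V$. So it suffices to prove this inequality.

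Symmetric decreasing rearrangement preserves the law of $V$, and it preserves log-concavity by the Brunn--Minkowski inequality. We may therefore take $p(x)=e^{-\psi(|x|)}$ on a ball of radius $r_0\le\infty$ and zero outside, with $\psi$ convex and nondecreasing. Let $F$ and $\Phi$ be the distribution functions of $|X|$ and $\Gamma$, and let $z=\Phi^{-1}\circ F$ on $(0,r_0)$. We claim that $\psi'\le z'$ wherever $\psi'$ exists.

Suppose $\psi'(r)=c>0$. By convexity, $F'(u)/F'(r)\le\Phi'(cu)/\Phi'(cr)$ for $0<u<r_0$. Integration on either side of $r$ gives
\[
\frac{F(r)}{F'(r)}\le\frac{\Phi(cr)}{c\,\Phi'(cr)},\qquad
\frac{1-F(r)}{F'(r)}\le\frac{1-\Phi(cr)}{c\,\Phi'(cr)} .
\]
As $\Phi'$ is log-concave, $\Phi/\Phi'$ is nondecreasing and $(1-\Phi)/\Phi'$ is nonincreasing. Use the first inequality if $cr\le z(r)$ and the second otherwise. Since $\Phi(z(r))=F(r)$, either one yields $c\le F'(r)/\Phi'(z(r))=z'(r)$.

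Realize $Z$ as $t^{-d}e^{\theta z(|X|)}$. Both $V\propto e^{\theta\psi(|X|)}$ and $Z/V$ are continuous nondecreasing functions of $|X|$, and $\E Z=\E V=1$. Hence there is a number $v$ such that always $Z\le V\le v$ or $Z\ge V\ge v$. For convex $\Psi$ with right derivative $\Psi'$,
\[
\Psi(Z)-\Psi(V)\ge\Psi'(V)(Z-V)\ge\Psi'(v)(Z-V).
\]
The last expression has mean zero.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:gap} and Proposition \ref{prop:size}}
Weighting the law of $\Gamma$ by $Z$ gives the law of $t\Gamma$, and $\Gamma/(\Gamma+\Gamma')$ has the Beta$(d,d)$ law. Therefore
\begin{equation}\label{eq:beta}
\E a(Z)=2\E[Z1_{Z<Z'}]=2\P(t\Gamma<\Gamma')=B .
\end{equation}
Note also that $t^{-d}\le a(Z)\le\min(Z,1)$.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Put $\rho=(1-s)\lambda$ and $\sigma=s\gamma$. Draw an index $I$ with probabilities $w_i$. Given $I$, draw $(X,Z)$ from the coupling of Lemma \ref{lem:cx} for $\pi_{(I)}$. Then $X\sim\pi$, the variable $Z$ is independent of $I$, and $g(X)\ge\gamma\E[Z\mid X]$. Concavity of the minimum gives
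\[
\min\{g(X),g(X')\}\ge\gamma\,\E[\min(Z,Z')\mid X,X'].
\]
Let $\pi(f)=0$. Write $f(X)=M+D$ with $M=\E[f(X)\mid Z]$. Insert the last inequality in \eqref{eq:DK} and condition on $(Z,Z')$. The cross terms vanish, so
\begin{align}
\gamma^{-1}\D_K(f)&\ge\tfrac12\E[(M-M')^2\min(Z,Z')]+\E[a(Z)D^2]\notag\\
&\ge t^{-d}\E M^2+\E[a(Z)D^2].\label{eq:lift}
\end{align}

(a) If $f$ is constant on pieces, then $f(X)$ is independent of $Z$. Thus $M=0$, and \eqref{eq:lift} gives $\D_K(f)\ge\gamma B\Var_\pi f$. Since $\D_S\ge s\D_K$, the lower bound follows. For the upper bound, choose $i$ attaining $\gamma$. By \eqref{eq:DK}, $\D_K(1_{A_i})\le\pi_t(A_i)(1-w_i)=\gamma\Var_\pi(1_{A_i})$, while $\D_T(1_{A_i})=0$.

(b) By independence, $\E[M\mid I]=0$. Hence
\[
\|f-\Pi f\|^2=\E M^2+\E D^2-\E\big[\E[D\mid I]^2\big].
\]
Combining this with \eqref{eq:local} and \eqref{eq:lift},
\begin{equation}\label{eq:full}
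\D_S(f)\ge(\rho+\sigma t^{-d})\E M^2+\E[(\rho+\sigma a(Z))D^2]-\rho\,\E\big[\E[D\mid I]^2\big].
\end{equation}
Let $x$ belong to the set in \eqref{eq:G}, and put $U=\rho+\sigma a(Z)-x>0$. As $U$ is independent of $I$, the Cauchy--Schwarz inequality gives
\[
\rho\,\E[D\mid I]^2\le\E[\rho/U]\;\E[UD^2\mid I]\le\E[UD^2\mid I].
\]
So \eqref{eq:full} is at least $x(\E M^2+\E D^2)=x\Var_\pi f$.

(c) For $h>0$ and $\epsilon\in(0,1)$, take the pieces $A_\pm=\{\pm x_1>h\}$ and $A_0=\{|x_1|\le h\}$, with
\[
\pi_{(\pm)}\propto e^{-|x\mp he_1|},\qquad\pi_{(0)}\propto e^{-|x|/h},\qquad w_\pm=\frac{1-\epsilon}2,\quad w_0=\epsilon .
\]
The integral of $\pi^{1/t}$ over $A_\pm$ does not depend on $h$, and that over $A_0$ is proportional to $h^{d\theta}$. So we can choose $h$ with $\pi_t(A_\pm)=\gamma w_\pm$. Then $\pi_t(A_0)\ge w_0$, and the smallest weight ratio is $\gamma$. Take $T=(1-\lambda)\Id+\lambda\Pi$, whose local gap is $\lambda$.

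Under $\pi_{(\pm)}$ the distance $|X\mp he_1|$ has the Gamma$(d,1)$ law, so $g(X)/\gamma$ has the law of $Z$. For bounded $\varphi$, let $f=\pm\varphi(g/\gamma)$ on $A_\pm$ and $f=0$ on $A_0$. In \eqref{eq:DK} the term with $f(X)f(X')$ vanishes by symmetry. On $A_\pm$ we have $\E\min\{g(x),g(X')\}\le\gamma a(g(x)/\gamma)+\epsilon g(x)$. Therefore
\begin{equation}\label{eq:ray}
\limsup_{\epsilon\to0}\frac{\D_S(f)}{\Var_\pi f}\le
\frac{\E[(\rho+\sigma a(Z))\varphi(Z)^2]-\rho(\E\varphi(Z))^2}{\E\varphi(Z)^2}.
\end{equation}
For $\varphi=1$ the right side is $\sigma B$, which shows that (a) is sharp.

Write $G=G(\rho,\sigma)$. If $G<\rho+\sigma t^{-d}$, then $\rho>0$, and by continuity the expectation in \eqref{eq:G} equals $1$ at $x=G$. The bounded function $\varphi=\rho/(\rho+\sigma a-G)$ makes the right side of \eqref{eq:ray} equal to $G$. If $G=\rho+\sigma t^{-d}$, take $\varphi(z)=1\{z<t^{-d}+u\}$. The right side is at most $G+\sigma u$, and we let $u\downarrow0$.
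\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
The first claim follows from \eqref{eq:beta}. For $0\le r\le1$ we have $\E Z^r=t^{-dr}(1-\theta r)^{-d}$. Thus $B\le(\E\sqrt Z)^2=(4t/(1+t)^2)^d$. With $u=1/(1+t)$,
\[
B=2\P(\mathrm{Bin}(2d-1,u)\ge d)\ge\binom{2d}d\,u^d(1-u)^d,
\]
and $\binom{2d}d\ge4^d/(2\sqrt d)$. Next, $1-B=\P(|\log(\Gamma/\Gamma')|<\log t)$. The density of $\log(\Gamma/\Gamma')$ at $y$ is $\frac d2\binom{2d}d(2\cosh(y/2))^{-2d}\le\sqrt d/2$. This proves \eqref{eq:B}.

The value of $G(0,\sigma)$ and the bound $G\ge\sigma t^{-d}$ are immediate from \eqref{eq:G}. Jensen's inequality gives $G\le\sigma B$. For $x<\rho$, convexity in $a\in[0,1]$ gives
\[
\E\frac\rho{\rho+\sigma a(Z)-x}\le\frac{(1-B)\rho}{\rho-x}+\frac{B\rho}{\rho+\sigma-x}.
\]
This is at most $1$ when $x(\rho+\sigma-x)\le\rho\sigma B$, and in particular for $x=\rho\sigma B/(\rho+\sigma)$.

Finally, $a(z)\le z^{1/3}\E Z^{2/3}$, so $\E a(Z)^2\le(\E Z^{2/3})^3=\beta:=(27t/(t+2)^3)^d$. Let $x=\sigma B-2\sigma^2\beta/\rho$, which we may assume positive. Since $\beta\ge B^2$, this forces $x\le\sigma B<\rho/2$. The variable $Y=\sigma a(Z)-x$ satisfies $Y\ge-\rho/2$, $\E Y=2\sigma^2\beta/\rho$ and $\E Y^2\le\sigma^2\beta$. Hence
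\[
\E\frac{\rho}{\rho+Y}\le1-\frac{\E Y}\rho+\frac{2\E Y^2}{\rho^2}\le1.\qedhere
\]
\end{proof}

\begin{remark}
In \cite{GS} the gap is defined through the operator norm on mean-zero functions. Theorem \ref{thm:gap} holds for that definition too, because $S_c$ is lazy, the spectrum of $S$ lies in $[-(1-s),1]$, and $G\le s$.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Sampling needles}
Take two distant modes: $A_\pm=\{\pm x_1>R\}$, with $\pi\propto e^{-|x\mp Re_1|}$ on $A_\pm$. Fix $d$, $s$ and $H$, on which the implied constants may depend, and let $R\to\infty$. Use $t_j=\tau^j$ with $\tau=R^{1/(H+1)}$. Let the local proposal at level $j$ be uniform on a ball of radius $t_j$, so that it cannot cross between pieces. Let $E$ mix this local move with a Metropolis move whose proposal is $d$-variate Cauchy with scale $R$. Start the chains independently from $\pi_{t_j}(\cdot\mid A_+)$.

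By scaling, the local kernels have the same local gap for all $j$ and $R$. It is positive by the conductance bound of \cite{GK} for ball proposals on log-Lipschitz log-concave densities. So we may take $\ell$ independent of $R$, and \eqref{eq:cj} gives $\log W=O(\tau)$.

At each level $g(X)$ has the law of $Z$ on both pieces, so $\Gap((S_j)_c)=sB_d(\tau)/2$ for $j<H$. Theorem \ref{thm:gap} then gives $\Gap(S_j)\asymp\tau^{-d}$. The Cauchy density is $O(R^{-d})$ everywhere and has this order at distances $O(R)$. The integral of $\min\{\pi_{t_H}(x),\pi_{t_H}(y)\}$ over $A_+\times A_-$ is proportional to $t_H^d$, and a fixed fraction of it comes from points within $t_H$ of the modes. Hence $\Gap(E_c)\asymp(t_H/R)^d=\tau^{-d}$, and $\delta\asymp\tau^{-d}$ by \eqref{eq:sdt}.

Theorem \ref{thm:time} now gives total variation error at most $1/4$ after $O(\tau^{d+8H})$ steps. Conversely, no chain can reach $A_-$ before the exploring chain does, so order $\tau^d$ steps are needed. The mixing time of the real algorithm thus lies between constant multiples of
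\[
R^{d/(H+1)}\qquad\text{and}\qquad R^{d/(H+1)+8}.
\]
The unheated Small-World chain with these proposals needs order $R^d$ steps. The product of the $H+1$ relaxation times also has order $R^d$, so a bound of product form would show no benefit from tempering.

\section{Discussion}\label{sec:disc}

The trade-off proposed by Guan and Stephens holds for the real algorithm, and the worst-case cost of a temperature ratio $t$ is exactly $\gamma B_d(t)$, up to the factor $s/2$. We have not revisited their estimate for the exploring chain, whose gap enters Theorem \ref{thm:time} as a parameter.

Three limitations remain. Theorem \ref{thm:gap}(b) is sharp among all local kernels with a given local gap, and a particular random walk may do better. The powers of $L$ and $1/\ell$ in Theorem \ref{thm:time} are not optimized, and the prefactor is exponential in $H$, so that theorem is meant for short ladders with severe bottlenecks. Finally, with three or more chains our proof uses the burn-in. We do not know whether the relaxation times still add when the intermediate chains keep their whole history.

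\begin{thebibliography}{99}
\small
\bibitem{AW} Atchad\'e, Y. and Wang, Y. (2012). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. arXiv:1207.6779.
\bibitem{BM} Bobkov, S. and Madiman, M. (2010). The entropy per coordinate of a random vector is highly constrained under convexity conditions. arXiv:1006.2883.
\bibitem{FMP} Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. \emph{Ann. Statist.} 39, 3262--3289.
\bibitem{FMPV} Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2011). A central limit theorem for adaptive and interacting Markov chains. arXiv:1107.2574.
\bibitem{FMW} Fradelizi, M., Madiman, M. and Wang, L. (2015). Optimal concentration of information content for log-concave densities. arXiv:1508.04093.
\bibitem{Freedman} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
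\bibitem{GLR} Ge, R., Lee, H. and Risteski, A. (2017). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. arXiv:1710.02736.
\bibitem{GK} Guan, Y. and Krone, S. M. (2007). Small-world MCMC and convergence to multi-modal distributions: from slow mixing to fast mixing. \emph{Ann. Appl. Probab.} 17, 284--304.
\bibitem{GS} Guan, Y. and Stephens, M. (2012). Small World MCMC with tempering: ergodicity and spectral gap. arXiv:1211.4675.
\bibitem{KM} Kelner, J. and Maymounkov, P. (2011). Electric routing and concurrent flow cutting. \emph{Theoret. Comput. Sci.} 412, 4123--4135.
\bibitem{KZW} Kou, S. C., Zhou, Q. and Wong, W. H. (2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. \emph{Ann. Statist.} 34, 1581--1619.
\bibitem{Lezaud} Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.} 8, 849--867.
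\bibitem{Liu} Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Stat. Comput.} 6, 113--119.
\bibitem{LV} Lov\'asz, L. and Vempala, S. (2006). Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. \emph{J. Comput. System Sci.} 72, 392--417.
\bibitem{MR} Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12, 581--606.
\bibitem{MT} Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24, 101--121.
\bibitem{PS} Pillai, N. S. and Smith, A. (2013). Finite sample properties of adaptive Markov chains via curvature. arXiv:1309.6699.
\bibitem{PPC} Predescu, C., Predescu, M. and Ciobanu, C. V. (2004). The incomplete beta function law for parallel tempering sampling of classical canonical systems. \emph{J. Chem. Phys.} 120, 4119.
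\bibitem{Qin} Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.
\bibitem{Rudzis} Rudzis, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.
\bibitem{SW} Schmidler, S. C. and Woodard, D. B. Lower bounds on the convergence rates of adaptive MCMC methods. Technical report.
\bibitem{Stampacchia} Stampacchia, G. (1965). Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier} 15, 189--257.
\bibitem{Strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.
\bibitem{WSH} Woodard, D. B., Schmidler, S. C. and Huber, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. \emph{Ann. Appl. Probab.} 19, 617--640.
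\bibitem{Zhou} Zhou, Q. (2025). Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.
\end{thebibliography}

\end{document}
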